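# Threshold values and high-$q$ asymptotics for the coloring problem on random graphs with a given degree distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $q$-colorings of sparse random graphs whose degree $D$ has a prescribed distribution, with mean $c$ and finite variance. We assume a tail condition which prevents the vertices of high degree from spanning a denser subgraph. For large $q$ we then prove that colorability is lost at $c=(2q-1)\ln q-q\langle\xi\rangle$, where $\xi=\min(1,qe^{-D/q})$, up to an error $(\ln q)^8(q\langle\xi^2\rangle+1/q)$. For Erdős–Rényi and regular graphs this is the cavity prediction $2q\ln q-\ln q-1+o(1)$. The constant $1$ is not universal: it changes when the degrees fluctuate on the scale $q$, and for Pareto degrees with tail index $\alpha>2$ it is replaced by a term of order $q^{2/\alpha}/\ln q$. With a bound on the second moment in place of the tail condition, we locate the transition, in terms of the densest set of degrees, up to an error $O(q/\ln q)$ whose order is optimal.

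## I. Introduction

A $q$-coloring of a graph gives each vertex one of $q$ colors so that neighbors differ. A sparse random graph passes from a colorable (COL) to an uncolorable (UNCOL) phase as its average degree $c$ grows. Using the cavity method with one step of replica symmetry breaking (1RSB), Krząkała, Pagnani and Weigt [1] predicted that this happens at
$$c_q=2q\ln q-\ln q-1+o(1),\tag{1}$$
for both Erdős–Rényi and regular graphs. This agreement raises the question of how the threshold depends on the degree distribution.

Precise rigorous results have concerned these two ensembles. For Erdős–Rényi graphs, Coja-Oghlan and Vilenchik [3] improved the second-moment bound of Achlioptas and Naor [2] to $(2q-1)\ln q-2\ln2-o(1)$. This is the condensation point [4], where the second moment of the number of colorings breaks down. Coja-Oghlan [5] proved that (1) is an upper bound. The same two bounds hold for regular graphs [6, 7]. Ayre, Coja-Oghlan and Greenhill [8] showed that the full 1RSB formula is an upper bound in both ensembles. These works leave a gap of $2\ln 2-1$.

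For general degrees, Frieze, Krivelevich and Smyth [9] proved that the chromatic number has order $c/\ln c$ under a tail condition, and Gao and Ohapkin [10] weakened their other hypotheses. Isaev and Kang [11] found the leading constant for Chung–Lu graphs whose degrees grow like a power of the graph size. These results also cover growing average degree, which we do not consider, but they do not reach the lower-order terms of (1).

In this work we prove a threshold formula for all degree distributions which obey a tail condition similar to that of [9]. For large $q$, up to an explicit error, the transition is at
$$c=(2q-1)\ln q-q\,\big\langle\min(1,qe^{-D/q})\big\rangle .$$
If $\langle e^{2|D-c|/q}\rangle\le q^{1-\epsilon}$ and $c\ge 2q\ln q-q$, this becomes
$$c=2q\ln q-\ln q-\big\langle e^{(c-D)/q}\big\rangle+o(1).$$
Eq. (1) is the special case in which the Laplace transform on the right tends to one.

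Sec. II defines the model and states the results. Sec. III introduces weighted colorings and treats the UNCOL phase. Sec. IV reduces colorability to an inequality for pairs of colorings, which we prove for distant pairs in Sec. V and for nearby pairs in Sec. VI. Sec. VII evaluates the threshold in several ensembles, and Sec. VIII concludes. Two technical proofs are given in the appendices.

## II. The model and its threshold

### A. Random graphs with a given degree distribution

Let $D$ be a non-negative integer random variable with law $(p_d)$, and write $\langle\cdot\rangle$ for the average over $D$. We assume $c=\langle D\rangle>0$ and $\langle D^2\rangle<\infty$. Take degree sequences $d_1,\dots,d_n$ with even sum $2m$, whose empirical law tends to $(p_d)$, and with $n^{-1}\sum_v d_v^2\to\langle D^2\rangle$. Let $G$ be a uniformly random simple graph with these degrees. "With high probability" (w.h.p.) refers to $n\to\infty$ at fixed $q$ and $(p_d)$. Conditioning on the degrees shows that Erdős–Rényi graphs are covered by the Poisson law.

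We work in the configuration model, a uniform matching of the $2m$ half-edges. It is simple with probability bounded away from zero [12], and it then has the law of $G$.

For a set $U$ of degrees, let $u=\mathbb P(D\in U)$ and $\theta=\langle D\mathbf 1_{D\in U}\rangle/c$ be its shares of the vertices and of the half-edges. These vertices span a subgraph of average degree $c\theta^2/u$. We call the sets $\{d\ge d_0\}$ *tail sets*, and put
$$c_*=\sup\,c\theta^2/u\ \ge c,$$
the supremum being over tail sets with $u>0$. For $0<\kappa\le1/2$, our tail condition is
$$\theta^{2-\kappa}\le(1+q^{-\kappa})\,u\quad\text{for all tail sets.}\tag{T}$$

If $\theta^s\le Au$ for all tail sets, with $s\ge1$, then
$$\big(\langle Dt_D\rangle/c\big)^s\le A\langle t_D\rangle\qquad\text{whenever }0\le t_d\le1.\tag{2}$$
Indeed, for given $\langle t_D\rangle$ the left side is largest at a mixture of the indicators of two consecutive tail sets, and it is convex in $t$.

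### B. The complexity and the threshold

Throughout, $Q=q-1$, $L=\ln q$, and
$$x_d=qe^{-d/q},\qquad \xi_d=\min(1,x_d),\qquad f=\langle\xi_D\rangle,\qquad\beta=\langle\xi_D^2\rangle+q^{-2}.$$
The 1RSB complexity of [1], evaluated with all surveys equal to $\eta=1/q$, is
$$\Sigma=\Big\langle\ln\sum_{l=0}^{q-1}(-1)^l\binom q{l+1}\Big(1-\frac{l+1}q\Big)^D\Big\rangle-\frac c2\ln\Big(1-\frac1q\Big).\tag{3}$$

**Theorem 1.** *Fix $0<\kappa\le1/2$ and let $q\ge q_0(\kappa)$.*

*(a) If $\Sigma<0$, then w.h.p. $G$ is not $q$-colorable. This is the case whenever*
$$c>(2q-1)L-qf+qL^8\beta.$$

*(b) If (T) holds, then w.h.p. $G$ is $q$-colorable whenever*
$$c<(2q-1)L-qf-qL^8\beta.$$

Some tail condition is needed in (b), since in general it is $c_*$ that governs the transition.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for large $q$.*

*(a) If $c_*\ge(2q-1)L$, then w.h.p. $G$ is not $q$-colorable.*

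*(b) If $c_*\le2qL-Cq/L$ and $\langle D^2\rangle\le cq^2/L^4$, then w.h.p. $G$ is $q$-colorable.*

Except in statements about $n\to\infty$, the symbols $O$ and $o$ refer to $q\to\infty$. They are uniform in the degree distribution and may depend on $\kappa$. We write $H$ for entropy, $\mathrm{KL}(\nu\|\mu)$ for relative entropy, and $\mathrm{KL}(\nu)$ when $\mu$ is uniform. We often use the variational inequality
$$\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu F-\ln\mathbb E_\mu e^F.\tag{4}$$

### C. The qualitative picture

Near the threshold most vertices see all other colors among their neighbors. A fraction of about $f$ has a spare color, and these vertices produce the internal entropy of a cluster of colorings. We cancel this entropy by giving each vertex the inverse of its number of available colors as a weight.

First-moment bounds from locally optimal solutions go back to [13] and, for colorings, to [14]. Weighted versions are studied in [15]. Coja-Oghlan and Panagiotou [16] passed the condensation point of NAE-SAT by controlling the free variables. Our second moment uses the row-by-row relaxation of [2] and a division of the rows similar to that of [3]. The main work is to control the weights, and overlaps which depend on the degree.

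## III. Weighted colorings and the UNCOL phase

### A. The weights

A *star* of degree $d$ is a tuple $(a;y_1,\dots,y_d)$ of colors with all $y_i\ne a$. Let $N$ be the number of *spare* colors, those which do not occur in it. Fix a set $\mathcal W$ of degrees. The weight of the star is $w=1/(1+N)$ if $d\in\mathcal W$, and $w=1$ otherwise. Let $z_d$ be the mean weight of a uniform star. Then $\mu_d=w/(z_dqQ^d)$ is a probability law on stars.

A proper coloring $\sigma$ induces a star at every vertex. We define
$$Z=\sum_{\sigma\text{ proper}}\prod_vw_v(\sigma),\qquad Y=\frac Z{q^n(1-1/q)^m\prod_vz_{d_v}}.$$

*A colorable graph has $Z\ge1$.* To see this, let each vertex rank the colors independently at random. The probability that $\sigma$ gives every vertex its best available color is $\prod_v(1+N_v)^{-1}$. For every choice of rankings, a proper coloring which minimizes the sum of the ranks has this property.

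For the rest of this subsection let $\mathcal W$ contain all degrees. The sum in (3) is the probability that $d$ uniform colors miss at least one color, which equals $q(1-1/q)^dz_d$. Hence
$$\Sigma=\Sigma_0+\langle\ln z_D\rangle,\qquad\Sigma_0:=L+\frac c2\ln\Big(1-\frac1q\Big)=L-\frac c{2q-1}-O(c/q^3),\tag{5}$$
and $\Sigma_0<L-c/(2q-1)$.

For a uniform star, $\mathbb EN=Q(1-1/Q)^d\le x_d$ and $\mathbb EN(N-1)\le x_d^2$. Treating $d\le3qL$ and $d>3qL$ separately gives $x_d-\mathbb EN=O(Lx_d/q+q^{-2})$. For $x_d\le 1$ we use
$$1-\frac N2\le\frac1{1+N}\le1-\frac N2+\frac{N(N-1)}6,\tag{6}$$
and for $x_d>1$ we use $1/q\le z_d\le1$. The result is
$$\Sigma=\Sigma_0-f/2+O(L\beta).\tag{7}$$

We also need a classical fact about coupon collecting.

**Lemma 1.** *If $y_1,\dots,y_d$ are independent with a common law on the $Q$ colors other than $a$, then $N$ is stochastically smallest for the uniform law.*

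*Proof.* Fix two colors. Condition on the $k$ positions which carry one of them, and on all other values. If $k\ge1$, both colors occur with probability $1-t^k-(1-t)^k$, where $t$ is the relative probability of the first. This is largest at $t=1/2$. Repeated averaging of pairs of probabilities converges to the uniform law. ∎

### B. Moments as sums over stars

Let $j\in\{1,2\}$. Place at each vertex $v$, independently, $j$ stars with law $\mu_{d_v}^{\otimes j}$. Each half-edge gets a *label* $(\mathbf a,\mathbf b)$. Here $\mathbf a\in[q]^j$ lists the central colors, and $\mathbf b$ lists the colors $y_i$ on this half-edge. A label is uniform on the set $\Omega_j$ of pairs which differ in every coordinate. Write $|\Omega_j|=(qQ)^j=2k$. Let $M_e$ count the half-edges with label $e$, and put $\omega=M/2m$.

The stars come from $j$ proper colorings exactly when the matching joins each label $(\mathbf a,\mathbf b)$ to its reverse $(\mathbf b,\mathbf a)$. This requires $M$ to be symmetric under reversal. Therefore
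$$\mathbb EY^j=\mathbb E\,R(M),\qquad R(M)=\mathbf 1\{M\text{ symmetric}\}\,\frac{(2k)^m\prod M_e!}{(2m-1)!!},\tag{8}$$
where the product has one factor for each of the $k$ pairs of reverse labels. Stirling's formula gives
$$R(M)\le C_q\,m^{k/2}e^{m\,\mathrm{KL}(\omega)}.\tag{9}$$

For an event $\mathcal E$, let $\nu_v$ be the conditional law of the stars at $v$. Relative entropy with respect to a product law is superadditive, so, as in [17],
$$-\ln\mathbb P(\mathcal E)\ge\sum_v\mathrm{KL}(\nu_v\|\mu_{d_v}^{\otimes j}).\tag{10}$$

Let $\omega$ be a symmetric law on $\Omega_j$, and let $\rho$ be its marginal on $[q]^j$. Draw $\mathbf b_1,\dots,\mathbf b_d$ independently from $\omega(\cdot|\mathbf a)$, taken uniform if $\rho(\mathbf a)=0$, and define
$$\Theta_d(\mathbf a)=\ln\big(\mathbb E[\text{product of the $j$ weights}]/z_d^j\big).$$
Consider any law $\nu$ of $j$ stars of degree $d$, and let $\rho_\nu$ be the law of their centers. The chain rule and (4) give
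$$\mathrm{KL}(\nu\|\mu_d^{\otimes j})\ge\mathrm{KL}(\rho_\nu)+\mathbb E_\nu\sum_{i=1}^d\ln\big(Q^j\omega(\mathbf b_i|\mathbf a)\big)-\mathbb E_\nu\Theta_d(\mathbf a).\tag{11}$$
The $\omega$-average of $\ln(Q^j\omega(\mathbf b|\mathbf a))$ is $\mathrm{KL}(\omega)-\mathrm{KL}(\rho)$. We set
$$\Gamma=\mathrm{KL}(\omega)-2\,\mathrm{KL}(\rho)=\mathrm{KL}(\omega\|\rho\otimes\rho)+j\ln(1-1/q).\tag{12}$$

### C. The first moment

For $j=1$, Lemma 1 gives $\Theta_d\le0$. Thus (9)–(11) yield
$$\mathbb E[R(M);M=2m\omega]\le C_q\,m^{k/2}e^{-m\Gamma}.\tag{13}$$
Since $\omega$ vanishes on the diagonal,
$$\Gamma\ge-\ln\Big(1-\sum_a\rho(a)^2\Big)+\ln(1-1/q)\ge0,$$
and $\Gamma=0$ only for uniform $\omega$. There are polynomially many values of $M$. So, for every degree sequence, the configuration model satisfies
$$\mathbb P(\text{colorable})\le\mathbb EZ\le\mathrm{poly}(m)\,q^n(1-1/q)^m\prod_vz_{d_v}.\tag{14}$$
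With all degrees in $\mathcal W$, the right side is $e^{n\Sigma+o(n)}$. Together with (5) and (7), this proves Theorem 1(a).

For Theorem 2(a), choose a tail set with $L+(c\theta^2/2u)\ln(1-1/q)<0$. Its $(u+o(1))n$ vertices span $(c\theta^2/2+o(1))n$ edges w.h.p. Given the half-edges used by these edges, this subgraph is again a configuration model. By (14), w.h.p. it is not colorable.

## IV. Second-moment condition for colorability

### A. The criterion

From now on $j=2$, $\mathbf a=(a,a')$ and $\mathbf b=(b,b')$. For each degree $d$, let $\nu_d$ be a coupling of $\mu_d$ with itself. Let $\omega(e)$ be the expected number of labels $e$ under $\nu_D$, averaged over $D$ and divided by $c$. We call the family $(\nu_d)$ *admissible* if $\omega$ is symmetric, and define
$$J=\big\langle\mathrm{KL}(\nu_D\|\mu_D^{\otimes2})\big\rangle-\frac c2\mathrm{KL}(\omega).$$

**Proposition 1.** *Let $q$ be large, let $\langle D^2\rangle\le cq^2/L^4$, and let $x_d\le L^{-3}$ for all $d\in\mathcal W$. Suppose that $J>0$ for every admissible family with non-uniform $\omega$. Then w.h.p. $G$ is $q$-colorable.*

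This is proved in Appendix B.

### B. Reduction to overlap matrices

Let $\rho_d$ be the law of $(a,a')$ under $\nu_d$, so that $\rho=\langle D\rho_D\rangle/c$. The matrix $q\rho_d$ is doubly stochastic. Denote its rows by $r_{d,a}$ and put
$$r_a=\frac{\langle Dr_{D,a}\rangle}c,\qquad\bar r_a=\langle r_{D,a}\rangle,\qquad I_a=\langle\mathrm{KL}(r_{D,a})\rangle,\qquad g_a=\|r_a-q^{-1}\mathbf 1\|_2 .$$
We write $\operatorname{avg}_a$ for $q^{-1}\sum_a$. Averaging (11) over $D$ gives
$$J\ge\operatorname{avg}_aI_a+\frac c2\Gamma-\bar\Theta,\qquad\bar\Theta=\Big\langle\sum_{\mathbf a}\rho_D(\mathbf a)\Theta_D(\mathbf a)\Big\rangle.\tag{15}$$
By inclusion–exclusion,
$$(\rho\otimes\rho)(\Omega_2)=1-\frac2q+\sum_{\mathbf a}\rho(\mathbf a)^2=\frac{Q^2+\sum_ag_a^2}{q^2}.\tag{16}$$
Let $\omega^\circ$ be $\rho\otimes\rho$ conditioned on $\Omega_2$. Then $\Gamma=\mathrm{KL}(\omega\|\omega^\circ)-\ln(1+Q^{-2}\sum_a g_a^2)$, and so
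$$J\ge\frac c2\mathrm{KL}(\omega\|\omega^\circ)+\operatorname{avg}_a\Big[I_a-\frac{cq}{2Q^2}g_a^2\Big]-\bar\Theta.\tag{17}$$
Note that $\omega$ is uniform if $\omega=\omega^\circ$ and all $I_a$ vanish.

### C. The inequality for one row

**Lemma 2.** *If $\theta^s\le Au$ for all tail sets, with $3/2\le s\le2$, then*
$$g_a\le\big(1+O(L^{-2})\big)\Big(\frac{AI_a}L\Big)^{1/s}+\frac2c\sqrt{\frac{\langle D^2\rangle I_a}q}.$$

*Proof.* For a probability vector $r$, define $t\in[0,1]$ by $\|r-q^{-1}\mathbf 1\|_2=t\sqrt{1-1/q}$. Let $r^*$ be the mixture of a point mass, with weight $t$, and the uniform vector. We first show
$$\mathrm{KL}(r)\ge\psi(t):=\mathrm{KL}(r^*),$$
which is known from [18, 2]. The vectors $r$ and $r^*$ have the same sum and the same sum of squares, and $\max r\le\max r^*$ by Cauchy–Schwarz. For $0<t<1$, take the quadratic which is tangent to $y\ln y$ at the small entry of $r^*$ and meets it at the large entry. It lies below $y\ln y$ on $[0,\max r^*]$, because $(y\ln y)'''<0$. Summing over the entries proves the claim. The cases $t=0,1$ are trivial.

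We have
$$\psi'(t)=\Big(1-\frac1q\Big)\ln\Big(1+\frac{qt}{1-t}\Big),$$
and in particular $\psi(t)\ge\frac q4\min(t,1/q)^2$. Let $t_d$ correspond to $r_{d,a}$, and put $\theta(t)=\langle D\mathbf 1_{t_D>t}\rangle/c$. Then
$$g_a\le\frac{\langle Dt_D\rangle}c=\frac{\langle D\min(t_D,1/q)\rangle}c+\int_{1/q}^1\theta(t)\,dt.$$
By Cauchy–Schwarz, the first term is at most the last term of the lemma. By (2),
$$AI_a\ge A\int_0^1\psi'(t)\,\mathbb P(t_D>t)\,dt\ge\int_0^1\psi'\theta^s\,dt.$$
Hölder's inequality now gives
$$\int_{1/q}^1\theta\,dt\le(AI_a)^{1/s}\Big(\int_{1/q}^1(\psi')^{-1/(s-1)}dt\Big)^{(s-1)/s}.$$
In the last integral $\psi'\ge1/2$, so the points within $q^{-1/2}$ of $0$ or $1$ contribute $O(q^{-1/2})$. Elsewhere $\psi'=L+\ln\frac t{1-t}+O(q^{-1/2})$, with $|\ln\frac t{1-t}|\le L/2$. We expand in this logarithm. The linear term integrates to zero by symmetry, so the integral is $L^{-1/(s-1)}(1+O(L^{-2}))$. ∎

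*Proof of Theorem 2(b).* Take $\mathcal W=\emptyset$, so that $\bar\Theta=0$. Lemma 2 with $s=2$ and $A=c_*/c$ gives
$$\frac{cq}{2Q^2}g_a^2\le\Big(\sqrt{c_*/(2qL)}+O(L^{-2})\Big)^2I_a.$$
For large $C$ the factor in front of $I_a$ is less than one. By (17), $J>0$ unless $\omega$ is uniform, and Proposition 1 applies. ∎

## V. Study of distant pairs: Decorrelation of the weights

### A. Consequences of the tail condition

In this section and the next we prove Theorem 1(b). Put $s=2-\kappa$. The tail set $\{d\ge yc\}$ has $\theta\ge yu$, so (T) gives $u\le4y^{-s/(s-1)}$. Since $s/(s-1)>2$, we get $\langle D^2\rangle=O(c^2)$. Also $c_*\le(1+q^{-\kappa})c$. Theorem 2 therefore covers $c<2qL-q$, and we may assume
$$2qL-q\le c\le2qL.$$
Then $\lambda:=c/(2Q)$ satisfies $L-\frac12\le\lambda\le L+O(L/q)$.

The set $\{d\le(\frac12+\frac\kappa8)c\}$ has $\theta\le(\frac12+\frac\kappa8)u$. Condition (T) for its complement gives $u\le s\theta+q^{-\kappa}$, whence $u\le4q^{-\kappa}/\kappa$. Outside this set $x_d=O(q^{-\kappa/4})$. Thus
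$$f^2\le\beta=O(q^{-\kappa/2}).\tag{18}$$

We choose $\mathcal W=\{d:x_d\le L^{-3}\}$. By Markov's inequality, $\mathbb P(D\notin\mathcal W)\le L^6\beta$. In view of Proposition 1, it remains to show $J>0$ for an admissible family with non-uniform $\omega$. The following estimate is proved in Appendix A.

**Lemma 3.** $\ \bar\Theta\le O(1/L)\,\big[\mathrm{KL}(\omega\|\omega^\circ)+\operatorname{avg}_ag_a^2\big]$.

### B. Loose and rigid rows

Set $C_0=2+2e^8$ and $\varepsilon_0=\kappa/(2C_0)$. Row $a$ is *rigid* if $r_a$ has an entry of at least $1-\varepsilon_0$, and *loose* otherwise. The large entries lie in distinct columns. Permuting the colors of the second star leaves $J$ unchanged, so we may assume that they lie on the diagonal.

Let $\mathcal R$ be the set of rigid rows and $\ell$ the fraction of loose rows. For $a\in\mathcal R$, put $\varepsilon_a=1-r_a(a)$ and $\bar\varepsilon_a=1-\bar r_a(a)$. Then
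$$g_a^2+1/q=\|r_a\|_2^2\le1-2\varepsilon_a+2\varepsilon_a^2.\tag{19}$$

**Lemma 4.** *There is $\delta=\delta(\kappa)\in(0,1)$ such that every loose row satisfies $I_a-(L+1)g_a^2\ge\delta I_a$.*

*Proof.* Let $i=I_a/L\le1$. Lemma 2 gives $g_a^2\le i\,(i^{\kappa/2}+O(L^{-2}))$. Also $g_a^2\le\max_br_a(b)<1-\varepsilon_0$. Use the first bound if $i\le1-\varepsilon_0/2$ and the second otherwise. In both cases $g_a^2\le(1-2\delta)i$ for a suitable $\delta$. ∎

**Lemma 5.** *Let $a$ be rigid, and let $\gamma_d(b)\le1$ be real numbers for $b\neq a$. Put*
$$\Psi=\Big\langle H(r_{D,a})+\sum_{b\ne a}r_{D,a}(b)\gamma_D(b)\Big\rangle-2\lambda\varepsilon_a .$$
*Then*
$$\Psi+C_0\lambda\varepsilon_a^2\le\Big\langle\mathbf 1_{D\in\mathcal W}\,\frac{x_D}q\sum_{b\ne a}e^{\gamma_D(b)}\Big\rangle+O(L^7\beta).$$

*Proof.* We drop the index $a$ from $r_{d,a}$, $\varepsilon_a$ and $\bar\varepsilon_a$. Suppose first that $\varepsilon\ge L^{-2}$. Applying (2) to $t_d=r_d(a)$ gives $\bar\varepsilon\le s\varepsilon+q^{-\kappa}=(s+o(1))\varepsilon$. By concavity,
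$$\langle H(r_D)\rangle\le\bar\varepsilon\ln(eq/\bar\varepsilon)\le(s+o(1))\varepsilon L.$$
Hence $\Psi+C_0\lambda\varepsilon^2\le(s-2+\kappa/2+o(1))\varepsilon L<0$.

Now let $\varepsilon<L^{-2}$. We have $2\lambda\varepsilon\ge\langle D(1-r_D(a))\rangle/q$. By (4),
$$H(r_d)+\sum_{b\ne a}r_d(b)\Big(\gamma_d(b)-\frac dq\Big)\le\frac{x_d}q\sum_{b\ne a}e^{\gamma_d(b)}.$$
We use this for $d\in\mathcal W$, and the bound $L+1$ for the other degrees. This proves the asserted bound for $\Psi$ alone.

To handle the quadratic term, repeat the estimate with $d/q-d/c$ in place of $d/q$. We have $x_de^{d/c}=O(x_d+q^{-2})$, as one sees by separating $d\le2c$ from $d>2c$. With (18), this gives
$$\Psi+\varepsilon\le O(f+q^{-2}+L^7\beta)=O(\sqrt\beta).$$
Moreover $C_0\lambda\varepsilon^2\le\varepsilon/2$. So either $\Psi+C_0\lambda\varepsilon^2\le0$, or $\varepsilon=O(\sqrt\beta)$. In the latter case the quadratic term is $O(L\beta)$. ∎

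### C. Positivity for $\ell\ge L^{-1/2}$

Eq. (17) and Lemma 3 give
$$J\ge\frac c4\mathrm{KL}(\omega\|\omega^\circ)+\operatorname{avg}_a\big[I_a-\Lambda g_a^2\big],\qquad\Lambda=\lambda+O(1/L)\le L+1.$$
If $\ell=1$, Lemma 4 shows $J>0$.

Let $L^{-1/2}\le\ell<1$. For a loose row, convexity and (4) with $F=-\mathbf 1_{\mathcal R}$ give
$$I_a\ge\mathrm{KL}(\bar r_a)\ge\frac{1-\ell}2-\bar r_a(\mathcal R).$$
The matrix with rows $\bar r_a$ is doubly stochastic, so $\sum_{a\notin\mathcal R}\bar r_a(\mathcal R)\le\sum_{a\in\mathcal R}\bar\varepsilon_a$.

For a rigid row we use $I_a=L-\langle H(r_{D,a})\rangle$, Eq. (19), and Lemma 5 with $\gamma\equiv\delta$. They give
$$I_a-\Lambda g_a^2-\delta\bar\varepsilon_a\ge-O(1/L).$$
Adding up the rows, with Lemma 4 for the loose ones, we obtain
$$J\ge(1-\ell)\big(\delta\ell/2-O(1/L)\big)>0.$$

## VI. Study of nearby pairs: Cancellation of the cluster entropy

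We now take $\ell<L^{-1/2}$. Here Lemma 3 is too crude, and we bound $\Theta_d$ directly.

Let $d\in\mathcal W$. By Cauchy–Schwarz and Lemma 1, $\mathbb E[ww']$ is at most the mean of $w^2$ for a uniform star. Since $(1-w)^2\le N/4$, this mean is at most $z_d^2+x_d/4$. As $z_d\ge1-x_d/2$, we get
$$\Theta_d(\mathbf a)\le x_d/4+O(x_d^2)\qquad\text{for all }\mathbf a.$$

Let $\mathcal B$ be the set of labels for which $a,a'$ are distinct and rigid, and $b=a'$ or $b'=a$. Suppose that $a,a'$ are distinct and rigid, and that no label at the vertex lies in $\mathcal B$. Then $a'$ is spare in the first star and $a$ is spare in the second, so $ww'\le1/4$. For such $\mathbf a$ we therefore have $\mathbb E[ww']\le\frac14+d\,\omega(\mathcal B|\mathbf a)$, and
$$\Theta_d(\mathbf a)\le2x_d-\ln4+4d\,\omega(\mathcal B|\mathbf a).$$

Define
$$\gamma_d(b)=\begin{cases}\mathbf 1_{d\in\mathcal W}\,(2x_d-\ln4),&b\in\mathcal R,\\ 1,&b\notin\mathcal R.\end{cases}$$
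The two bounds on $\Theta_d$ combine to
$$\bar\Theta\le\frac f4+O(\beta)+4c\,\omega(\mathcal B)+\frac1q\sum_{a\in\mathcal R}\ \sum_{b\in\mathcal R\setminus a}\langle r_{D,a}(b)\gamma_D(b)\rangle.\tag{20}$$

A label in $\mathcal B$ with $b=a'$ has $a\ne a'$ and $b'\ne a'$. Row $a'$ and column $a'$ of $\rho$ both have off-diagonal mass $\varepsilon_{a'}/q$. The case $b'=a$ is symmetric, so
$$(\rho\otimes\rho)(\mathcal B)\le2q^{-2}\sum_{a\in\mathcal R}\varepsilon_a^2.$$
From (4), (12) and (16) we find
$$\Gamma-8\,\omega(\mathcal B)\ge-\ln(1+X/Q^2),\qquad X=\sum_ag_a^2+2e^8\sum_{a\in\mathcal R}\varepsilon_a^2.$$
Bounding the logarithm by its tangent at $X=Q$ gives
$$\frac c2\Gamma-4c\,\omega(\mathcal B)\ge\frac c2\ln\Big(1-\frac1q\Big)+\lambda\operatorname{avg}_a\big[1-\|r_a\|_2^2-2e^8\varepsilon_a^2\mathbf 1_{a\in\mathcal R}\big].\tag{21}$$

We insert (20) and (21) into (15), and add $\ell-\operatorname{avg}_a\bar r_a(\mathcal R^c)$, which is zero. Using (19), we get
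$$J\ge\Sigma_0-\frac f4-O(\beta)+\ell+\operatorname{avg}_aT_a,$$
where the terms $T_a$ are as follows.

- For a rigid row, $T_a=-\Psi-C_0\lambda\varepsilon_a^2$, with $\Psi$ formed from the above $\gamma$. Lemma 5 gives
$$T_a\ge-\big\langle\mathbf 1_{D\in\mathcal W}\,x_D(e^{2x_D}/4+e\ell)\big\rangle-O(L^7\beta)\ge-\frac f4-e\ell f-O(L^7\beta).$$

- For a loose row, $T_a=I_a-\lambda g_a^2-(L-c/(2q))-\bar r_a(\mathcal R^c)$. Lemma 4 and (4) give
$$T_a\ge\delta\,\mathrm{KL}(\bar r_a)-\bar r_a(\mathcal R^c)-\frac12\ge-\delta\ln(1+\ell e^{1/\delta})-\frac12=-\frac12-o(1).$$

Consequently
$$J\ge\Sigma_0-\frac f2-O(L^7\beta)+\ell\Big(\frac12-o(1)\Big).$$
By (5), the hypothesis of Theorem 1(b) implies $\Sigma_0-f/2\ge L^8\beta/3$. Hence $J>0$, and Theorem 1 is proved. ∎

## VII. Threshold values for specific ensembles at high $q$

Put $y=(2q-1)L-c$. If $y\le0$, the graph is w.h.p. uncolorable by Theorem 2(a). In the proofs below we may therefore take $y>0$.

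### A. Degrees with exponential moments

**Corollary 1.** *Let $q$ be large, let $c\ge2qL-q$, and suppose that $K_2=\langle e^{2|D-c|/q}\rangle\le q$. Put $K_1=\langle e^{(c-D)/q}\rangle$. For an absolute constant $C$, the graph is w.h.p. colorable if*
$$c<(2q-1)L-K_1-CL^8K_2/q,$$
*and w.h.p. uncolorable if $c>(2q-1)L-K_1+CL^8K_2/q$.*

*Proof.* We check (T) with $\kappa=1/5$. Let $v=\min(u,1-u)$. Jensen's inequality, applied on the set or on its complement, gives $|\theta-u|\le v\ln(q/v)/(4L-2)$. There are three cases.

- If $v\ge q^{-1/4}$, then $\theta\le u+v/3$. Convexity and $(2/3)^{7/4}<1/2$ give $\theta^{7/4}\le u$.
- If $u<q^{-1/4}$, then $\theta\le u(2+\ln(1/u))\le u^{4/7}$.
- If $u>1-q^{-1/4}$, then $\theta\le1\le(1+q^{-1/5})u$.

Next, $qx_D=e^{(y+L)/q}e^{(c-D)/q}$ and $0\le x_d-\xi_d\le x_d^2$. Thus $\beta=O(K_2/q^2)$ and $qf=e^{(y+L)/q}K_1+O(K_2/q)$. Since $1\le K_1^2\le K_2\le q$,
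$$y-qf=(y-K_1)\big(1+O(q^{-1/2})\big)+O(LK_2/q).$$
Now apply Theorem 1. ∎

For Poisson and for constant degrees with $2qL-q\le c\le2qL$, we have $K_2=O(1)$ and $K_1=1+O(L/q)$. Smaller $c$ are covered by Theorem 2, because $c_*\le\langle D^2\rangle/c\le c+1$. This proves (1) in both ensembles, with error $O(L^8/q)$.

Now let half of the vertices have degree $c+tq$ and half have degree $c-tq$, where $0\le t\le(\frac12-\epsilon)L$. Corollary 1 places the transition at
$$c=2q\ln q-\ln q-\cosh t+o(1).$$
The two ensembles of [1] thus agree because Poisson fluctuations, of size $\sqrt{qL}$, are small compared with $q$.

### B. Power-law degrees

**Corollary 2.** *Fix $\alpha>2$ and $\epsilon>0$. Let $D=\lceil tW\rceil$, where $t>0$ and $\mathbb P(W>w)=w^{-\alpha}$ for $w\ge1$. Put*
$$K=\frac{\alpha^2}{2(\alpha-1)}\,\frac{q^{2/\alpha}}{\ln q}.$$
*For large $q$, the graph is w.h.p. colorable if $c\le(2q-1)L-(1+\epsilon)K$, and w.h.p. uncolorable if $c\ge(2q-1)L-(1-\epsilon)K$.*

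*Proof.* Constants may here depend on $\alpha$. We have $c=t\alpha/(\alpha-1)+O(1)$ and $\langle D^2\rangle=O(c^2)$. Tail sets satisfy $\theta\le(1+1/t)u^{1-1/\alpha}$. Hence $c_*=c+O(1)$, where for $t\le1$ we use $c_*\le\langle D^2\rangle/c$. Theorem 2 therefore covers $y>q$.

For $0<y\le q$, condition (T) holds with $\kappa=\min(\frac12,\frac{\alpha-2}{\alpha-1})$. Also $x_D=O(q^{2/\alpha-1})$, so $q\beta=O(q^{4/\alpha-1})=o(K/L^8)$. Finally
$$qf=(1+o(1))\,q^2e^{-t/q}\,\frac{\alpha q}t=(1+o(1))\,e^{(1-1/\alpha)y/q}K.$$
Since $K=o(q)$, the claim follows from Theorem 1. ∎

For $\alpha>4$, the proof shows that the error term $qL^8\beta$ of Theorem 1 is $o(1)$ near the transition.

### C. Uniformly distributed degrees

This example shows that the order $q/L$ in Theorem 2(b) cannot be reduced. Let $D$ be uniform on $\{h,\dots,3h\}$, with
$$2qL-\frac q{20L}\le c=2h\le2qL.$$
Tail sets have $\theta\le(1+O(1/h))\,u(3-u)/2$. Since $u(3-u)^2\le4$, we get $c_*=c+O(1)$.

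Let all degrees be weighted. A fraction at least $1/(3L)$ of the vertices has $d\le qL+q$. For these $z_d\le0.9$, by (6) and the monotonicity of $z_d$. Hence $\Sigma\le\frac1{40L}-\frac1{30L}<0$, and the graph is w.h.p. uncolorable.

## VIII. Conclusion

For large $q$ and degree distributions satisfying (T), the sign of the complexity (3) decides colorability outside an explicit window. The two ends of the degree distribution play different roles. The high degrees determine whether the transition stays near $2q\ln q$. If (T) holds, the low degrees determine the shift $qf$.

Several questions lie beyond these proofs. We have not located the transition inside the window, and we have not treated small $q$. When the high degrees span a denser subgraph, our result is accurate only to $O(q/\ln q)$. It would be interesting to find the correction of this order, and to learn whether the 1RSB solution is still stable there in the sense of [1].

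## Appendix A: Correlation of two weights

We prove Lemma 3. Let $\varphi(t)=\min(Qt^2,|t|)$. For a $Q\times Q$ matrix $h$, let $\Delta(h)$ be the sum of $\varphi$ over its entries, its row sums $h_b$ and its column sums $h'_{b'}$.

### 1. A single vertex

Let $d\in\mathcal W$, so that $d\ge qL$ and $x_d(d/Q)^2=O(1/L)$. Draw the pairs $(y_i,y_i')$ independently from a law $Q^{-2}+h$ on the $Q^2$ allowed pairs. Writing $\Delta=\Delta(h)$, we claim
$$\mathbb E[ww']\le z_d^2+O\big(x_d(d/Q)^2\big)\Delta.\tag{22}$$

Call $b$ *good* if $|h_b|\le1/d$ and *bad* otherwise, and likewise for the second star. A bad color has $\varphi(h_b)\ge Q|h_b|/d\ge Q/d^2$. For either star, therefore,
$$\#\{\text{bad}\}\le d^2\Delta/Q,\qquad\sum_{b\text{ bad}}|h_b|\le d\Delta/Q.\tag{23}$$
Let $\tilde w\ge w$ and $\tilde w'\ge w'$ be the weights obtained by counting only good spare colors. Let $F(t)$ be the mean of $\tilde w\tilde w'$ under the law $Q^{-2}+th$, for $0\le t\le1$. Under each of these laws, a given good color is missed by $d-2$ samples with probability at most
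$$(1-1/Q+1/d)^{d-2}\le\chi:=3x_d/q.$$
Note that $d\chi\le1$. We use $F(1)\le F(0)+F'(0)+\frac12\max|F''|$, and bound $F(0)-z_d^2$ and the two other terms by $O(d^2\chi\Delta/Q)$. This gives (22).

*The value at zero.* A weight is changed only if a bad color is spare. At $t=0$ every color is spare with probability at most $\chi$. So $F(0)\le z_d^2+2\chi d^2\Delta/Q$.

*The first derivative.* At $t=0$ the two stars are independent. By symmetry, $\mathbb E[\tilde w\,|\,y_1=b]=F_0-F_1\mathbf 1_{b\text{ bad}}$, with $0\le F_0\le1$ and $0\le F_1\le\chi$. The same holds for the second star. The entries of $h$ sum to zero, and their sum over pairs of bad colors is at most the probability that $y_1$ is bad under $Q^{-2}+h$. Therefore
$$F'(0)\le d\chi\Big(\sum_{\rm bad}|h_b|+\sum_{\rm bad}|h'_{b'}|\Big)+d\chi^2\sum_{\rm bad}\Big(\frac1Q+|h_b|\Big),$$
and (23) applies.

*The second derivative.* Fix $d-2$ samples. Let $\mathcal N$ be the set of good colors which they miss in the first star, and let $N=|\mathcal N|$. As a function of the two remaining colors, $\tilde w$ is a symmetric $Q\times Q$ matrix $V$. Define $\mathcal N'$ and $V'$ in the same way. Then
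$$F''(t)=d(d-1)\,\mathbb E\big[h^{\mathsf T}(V\otimes V')h\big].$$
For a vector $v$ with total sum $v_*$ and sum $v_{\mathcal N}$ over $\mathcal N$,
$$v^{\mathsf T}Vv=A_0v_*^2+2A_1v_*v_{\mathcal N}+A_2v_{\mathcal N}^2+A_3\sum_{b\in\mathcal N}v_b^2 .$$
For $N\ge2$ the coefficients are
$$A_0=\frac1{N+1},\quad A_1=\frac1{N(N+1)},\quad A_2=\frac2{N(N^2-1)},\quad A_3=-\frac1{N(N-1)}.$$
For $N=1$ they are $\frac12,\frac12,0,-\frac12$, and for $N=0$ only $A_0=1$ occurs. In the variables $(v_*,(v_b)_{b\in\mathcal N})$, this form has operator norm at most $A_0+\sqrt NA_1+NA_2+|A_3|\le3$. Taking the tensor product gives
$$|h^{\mathsf T}(V\otimes V')h|\le9\Big(\sum_{\mathcal N\times\mathcal N'}h_{bb'}^2+\sum_{\mathcal N}h_b^2+\sum_{\mathcal N'}(h'_{b'})^2\Big).$$
Each term occurs with probability at most $\chi$. Each of the numbers being squared has modulus at most $2/Q$, because the colors are good, and $t^2\le2\varphi(t)/Q$ in this range. Hence $|F''|\le18d^2\chi\Delta/Q$, and (22) follows.

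### 2. The average over vertices

Let $h_{\mathbf a}=\omega(\cdot|\mathbf a)-Q^{-2}$ and $h_{\mathbf a}^\circ=\omega^\circ(\cdot|\mathbf a)-Q^{-2}$. Degrees in $\mathcal W$ are at least $c/2$, so $\langle\mathbf 1_{D\in\mathcal W}\,\rho_D\rangle\le2\rho$. From (22) and $\varphi(t+t')\le4\varphi(t)+4\varphi(t')$, we get
$$\bar\Theta\le O(1/L)\sum_{\mathbf a}\rho(\mathbf a)\big[\Delta(h_{\mathbf a}-h^\circ_{\mathbf a})+\Delta(h^\circ_{\mathbf a})\big].$$

All entries and marginals of $\omega^\circ(\cdot|\mathbf a)$ are at most $2/Q$. For $t\ge0$ and $0\le t'\le2/Q$ we have
$$\varphi(t-t')\le18\big(\sqrt t-\sqrt{t'}\big)^2,$$
as one checks separately for $t\le8/Q$ and $t>8/Q$. Relative entropy dominates the squared Hellinger distance, and it decreases on passing to marginals. By the chain rule, the first terms therefore sum to $O(\mathrm{KL}(\omega\|\omega^\circ))$.

For the second terms, write $\rho=q^{-2}+\tau$. The matrix $\tau$ has zero marginals and $\|\tau\|_2^2=q^{-1}\operatorname{avg}_ag_a^2$. The entries and row sums of $h^\circ_{\mathbf a}$ are
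$$\frac{\tau_{bb'}-\tau_{aa'}/Q^2}{1-2/q+\rho(\mathbf a)}\qquad\text{and}\qquad-\frac{\tau_{ba'}+\tau_{aa'}/Q}{1-2/q+\rho(\mathbf a)},$$
and the column sums are similar. Thus $\Delta(h^\circ_{\mathbf a})=O(Q\|\tau\|_2^2)=O(\operatorname{avg}_ag_a^2)$. This proves Lemma 3. ∎

## Appendix B: Gaussian fluctuations and short cycles

We prove Proposition 1. Here $q$ and $(p_d)$ are fixed, constants may depend on them, and limits refer to $n\to\infty$.

### 1. The fluctuation matrix

In the setting of (8), put $\zeta=(M-m/k)/\sqrt{m/k}$. This vector lies in the space $\mathcal H_j$ of functions on $\Omega_j$ with sum zero. Let $S$ denote the reversal of labels. Subscripts $\pm$ refer to its eigenspaces in $\mathcal H_j$, which have dimensions $k-1$ and $k$. The vector $M$ is symmetric exactly when $\zeta_-=0$.

For $d\ge2$, let $T_d$ be the transition matrix from the first to the second label of a star with law $\mu_d$. Put $b_d=d(d-1)p_d/c$ and $\bar b=\sum_db_d\le q^2/L^4$. The covariance of $\zeta$ tends to
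$$\mathcal C=I+B_j,\qquad B_j=\sum_db_dT_d^{\otimes j}.$$

Fix a degree $d\ge1$ with $p_d>0$. Every star has positive probability. Comparing stars which differ on one half-edge, we see that the characteristic function of the label counts at such a vertex has modulus at most
$$1-\mathrm{const}\sum_{\mathbf a,\mathbf b,\tilde{\mathbf b}}\big(1-\cos(\phi_{\mathbf a\mathbf b}-\phi_{\mathbf a\tilde{\mathbf b}})\big).\tag{24}$$
Let $\phi$ be antisymmetric. The sum vanishes only if $\phi_{\mathbf a\mathbf b}=t_{\mathbf a}=-t_{\mathbf b}$ modulo $2\pi$. The graph on $[q]^j$ defined by $\Omega_j$ is connected and contains a triangle, so this forces $\phi\equiv0$ or $\phi\equiv\pi$. The same argument over the reals shows that both zeros are non-degenerate, and that $\mathcal C_{--}$ is positive definite.

Let $\mathcal C^+=\mathcal C_{++}-\mathcal C_{+-}\mathcal C_{--}^{-1}\mathcal C_{-+}$. Block elimination gives
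$$\det(I-SB_j)=\det\mathcal C_{--}\,\det(2I-\mathcal C^+).\tag{25}$$

### 2. Eigenvalue analysis

We claim that $\mathcal C^+<2I$ for $j=1,2$. By (25) and continuity, this holds on any subspace invariant under $S$ and $B_j$ on which $\det(I-tSB_j)\ne0$ for all $0\le t\le1$.

Let $P$ be the orthogonal projection onto functions of the central color. Color symmetry gives $T_d=P+\vartheta_d(I-P)$, with $\vartheta_d=0$ outside $\mathcal W$. For $d\in\mathcal W$, computing the probability that $y_1=y_2$ gives
$$(Q-1)\vartheta_d=z^-/z_d-1,$$
where $z^-$ is the mean of $1/(1+N)$ at degree $d-1$. Adding one sample shows that $0\le z_d-z^-\le x_d/Q$. Hence $-1/(2Q^2)\le\vartheta_d\le0$. Also $PSP=-P/Q$ on $\mathcal H_1$.

For $j=1$ we have $B_1\le\bar bP$ and $\det(I-t\bar bSP)=(1+t\bar b/Q)^Q\ne0$. The claim therefore holds with $\bar bP$ in place of $B_1$. It then holds for $B_1$, because Schur complements are monotone.

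For $j=2$, the space $\mathcal H_2$ splits into two copies of $\mathcal H_1$ and the space $\mathcal H_1\otimes\mathcal H_1$. On the last of these, $SB_2$ acts as
$$\mathcal T=\sum_db_d\,(ST_d)\otimes(ST_d).$$
Give $\mathcal H_1$ the Hilbert norm $(\|Pv\|^2+Q^{-2}\|(I-P)v\|^2)^{1/2}$. In this norm $\|SP\|\le\sqrt2/Q$ and $\|\vartheta_dS(I-P)\|\le1/(2Q)$. So $\mathcal T$ has spectral radius at most $4\bar b/Q^2<1$. This proves the claim, and also
$$\det(I-SB_2)=\det(I-SB_1)^2\det(I-\mathcal T).\tag{26}$$

### 3. The central contribution

**Lemma 6.** *For small $\epsilon>0$,*
$$\mathbb E\big[R(M);|\zeta|\le\epsilon\sqrt n\big]\to\det(I-SB_j)^{-1/2}.$$
*The part of this expectation with $|\zeta|>K$ tends to zero when $n\to\infty$ and then $K\to\infty$.*

*Proof.* Let $t$ be a fixed symmetric vector. Write $\mathbb E[e^{it\cdot\zeta};\zeta_-=0]$ as a Fourier integral over antisymmetric $\phi$. The points $0$ and $\pi$ contribute equally, since $2m$ is even. By (24), the integrand is at most $C_t\exp(-\mathrm{const}\cdot n\operatorname{dist}(\phi,\{0,\pi\})^2)$. Lindeberg's theorem applies to $\zeta$, because the squared degrees are uniformly integrable. Dominated convergence now shows that
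$$\mathbb P(\zeta_-=0)\sim2(4\pi m/k)^{-k/2}(\det\mathcal C_{--})^{-1/2},$$
and that, given this event, $\zeta$ tends in law to a centered Gaussian with covariance $\mathcal C^+$. For bounded symmetric $\zeta$, Stirling's formula gives
$$R\sim2^{-1/2}(2\pi m/k)^{k/2}e^{|\zeta|^2/4}.$$
The Gaussian integral and (25) yield the stated limit, once the tails are controlled.

Choose $\gamma>0$ with $\mathcal C^+\le(2-2\gamma)I$. For a symmetric unit vector $t$, put $\tilde t=t-\mathcal C_{--}^{-1}\mathcal C_{-+}t$. Then $\tilde t\cdot\zeta=t\cdot\zeta$ when $\zeta_-=0$, and the limiting variance of $\tilde t\cdot\zeta$ is at most $2-2\gamma$. For small $\epsilon$, large $n$ and $0\le r\le\epsilon\sqrt n$,
$$\ln\mathbb E\,e^{r\tilde t\cdot\zeta/2}\le(2-\gamma)r^2/8.$$
To see this, use Taylor's formula at vertices of bounded degree. Use Hoeffding's lemma at the remaining vertices, whose share of $\sum_v d_v^2$ can be made arbitrarily small.

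Under this exponential tilt the vertices are still independent, and (24) holds with a uniform constant. The tilted probability of $\zeta_-=0$ is therefore $O(n^{-k/2})$. It follows that
$$\mathbb P(\zeta_-=0,\ t\cdot\zeta\ge r)\le Cn^{-k/2}e^{-(1/4+\gamma/8)r^2}.$$
A finite net of directions gives the same bound for $|\zeta|\ge r$, with $\gamma/16$ in place of $\gamma/8$. By (9), for small $\epsilon$ we have $R\le Cn^{k/2}e^{(1/4+\gamma/32)|\zeta|^2}$ in the range considered. This controls the tails. ∎

### 4. The remaining contributions

Let $n_d$ be the number of vertices of degree $d$. Call an assignment of stars *typical* if, for all $d\le\ln\ln n$, each star $X$ of degree $d$ occurs $n_d\mu_d(X)\pm n^{2/3}$ times. For independent stars this fails with superpolynomially small probability. Let $Y'$ be the part of $Y$ which comes from colorings with typical stars. By (13) and Lemma 6,
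$$\mathbb EY'\to\det(I-SB_1)^{-1/2}.$$

In $\mathbb EY'^2$, the terms with $|\zeta|>\epsilon\sqrt n$ are exponentially small, uniformly in $M$. Suppose not, and take a sequence of values of $M$ which violates this. Apply (10) to the event that $M$ takes this value and both assignments are typical. The conditional law at a vertex depends only on its degree. Along a subsequence these laws converge for every $d$ with $p_d>0$, and $M/2m$ converges as well.

By typicality, the limits $\nu_d$ are couplings of $\mu_d$ with itself. By uniform integrability of the degrees, the limit of $M/2m$ is the associated law $\omega$. It is symmetric and not uniform. By (9), (10) and Fatou's lemma, the terms are at most $e^{-nJ+o(n)}$. Since $J>0$, this is a contradiction.

Lemma 6 and (26) now give
$$\limsup\frac{\mathbb EY'^2}{(\mathbb EY')^2}\le\det(I-\mathcal T)^{-1/2}=\exp\sum_{l\ge1}\frac{\operatorname{tr}\mathcal T^l}{2l}.\tag{27}$$

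### 5. Conditioning on short cycles

We use the method of Robinson and Wormald [19], which was applied to colorings in [6]. We need the following consequence of [20, Theorem 1].

> Let $Y'\ge0$ have positive mean, and let $X_i$ be countably many non-negative integer variables on the same space. Suppose that the $X_i$ converge jointly to independent Poisson variables with means $\lambda_i>0$. Suppose that under the law biased by $Y'$ they converge jointly to independent Poisson variables with means $\lambda_i(1+\delta_i)$. If
> $$\limsup\mathbb EY'^2/(\mathbb EY')^2\le\exp\sum_i\lambda_i\delta_i^2<\infty,$$
> then the probability that $Y'=0$, while $X_i=0$ for all $i$ with $\delta_i=-1$, tends to zero.

Let $i$ range over sequences $(d_1,\dots,d_l)$ of degrees with $b_d>0$, up to rotation and reflection. Let $X_i$ count the cycles with these degrees, including loops and double edges. If the class $i$ contains $s_i$ sequences, the usual factorial-moment count in the configuration model gives independent Poisson limits with
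$$\lambda_i=\frac{s_i}{2l}\,b_{d_1}\cdots b_{d_l}.$$

Under the biased law, condition on the typical stars. The matching then consists of independent uniform bijections between reverse labels. A given compatible pair of half-edges is matched with probability $\sim qQ/(cn)$. At vertices of degree $d$, the number of ordered pairs of half-edges with labels $e,e'$ is
$$\frac{cn\,b_d\,T_d(e,e')}{qQ}+o(n).$$
Overlapping cycles contribute $O(1/n)$ to each factorial moment, since only bounded degrees are involved. The same count therefore gives independent Poisson limits with means $\lambda_i(1+\delta_i)$, where
$$1+\delta_i=\operatorname{tr}(ST_{d_1}\cdots ST_{d_l}).$$
This trace vanishes for loops. It is positive for $l\ge2$, because cycles are $q$-colorable and all stars have positive probability.

The constant functions contribute $1$ to the trace, so $\delta_i$ is the trace on $\mathcal H_1$. Consequently
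$$\sum_i\lambda_i\delta_i^2=\sum_{l\ge1}\frac{\operatorname{tr}\mathcal T^l}{2l},$$
which matches (27). The probability that the configuration model is loopless and not colorable thus tends to zero. Conditioning on simplicity proves Proposition 1. ∎
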